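# The Optimal Coverage Error of Kernel Confidence Regions for Density Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely the coverage probability of a kernel confidence region for a density level set can match its nominal value. The density on $\mathbb R^d$ has compact support, lies in a Hölder ball of order $\beta>1$, and has a gradient bounded away from zero near the level. The estimator has bandwidth $n^{-\tau}$, $1/(2\beta+d)<\tau<1/(d+2)$, and polynomially negligible bias. Consider all regions, possibly randomized, whose coverage event agrees asymptotically with that of the ideal vertical, or the ideal horizontal, region. For $d\ge2$ their smallest uniform coverage error is
$$\exp\{-(c_*+o(1))\log^2n\},\qquad c_*=\tfrac14(d-1)\,\tau\,\{(2\beta+d)\tau-1\}.$$
This is smaller than every power of $n$, although the smoothness is fixed. For $d=1$ the error is at least a power of $n$. We also show that an arbitrary region can have error $e^{-\omega_n\log^2n}$ with $\omega_n\to\infty$ only if its coverage is unstable under very small changes of the sample.

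## 1. Introduction

Let $X_1,\dots,X_n$ be an iid sample from a density $f$ on $\mathbb R^d$. For a fixed level $c>0$ put
$$\mathcal L_f=\{x:f(x)\ge c\},\qquad \mathcal M_f=\{x:f(x)=c\}.$$
The *coverage error* of a confidence region $\widehat C$ with nominal level $1-\alpha\in(0,1)$, over a class $\mathcal F$ of densities, is
$$e_n(\widehat C)=\sup_{f\in\mathcal F}\big|\mathbb P_f(\mathcal M_f\subset\widehat C)-(1-\alpha)\big|.$$
Qiao and Polonik (2019) bounded the coverage errors of several regions and asked what can be said about the optimality of such rates. This paper answers that question for the two standard types of region.

Given an estimator $\widehat f$ with contour $\widehat{\mathcal M}=\widehat f^{-1}(c)$, both types have the form $\widehat C(a)=\{x:R(x)\le a\}$, where
$$R(x)=|\widehat f(x)-c|\quad\text{(vertical)},\qquad R(x)=\operatorname{dist}(x,\widehat{\mathcal M})\quad\text{(horizontal)}.$$
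The region covers $\mathcal M_f$ exactly when $T_f=\sup_{\mathcal M_f}R$ is at most $a$. An oracle would take for $a$ the $(1-\alpha)$-quantile $t_f$ of $T_f$. The extreme value and bootstrap calibrations of Qiao and Polonik (2019) estimate this quantile. Earlier bootstrap constructions are due to Mammen and Polonik (2013) and Chen, Genovese and Wasserman (2017).

The known error bounds are at best polynomial. At the usual bandwidth, and up to logarithms, Chen et al. obtain $n^{-1/(2d+8)}$ for a smoothed contour, and Qiao and Polonik obtain $n^{-1/(d+4)}$ for the true contour. Polynomial bounds are also the rule for the bootstrap of suprema (Hall 1991; Chernozhukov, Chetverikov and Kato 2017) and for higher order approximations (Koike 2024; Cattaneo, Masini and Underwood 2026). Optimality has been studied for scalar parameters by Hall and Jing (1995) and by Calonico, Cattaneo and Farrell (2022), again with polynomial answers.

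Some restriction on the competing regions is necessary, since choosing at random between $\mathbb R^d$ and $\emptyset$ gives error zero. We only require that a region cover when the oracle region does and fail when it fails, up to an event of vanishing probability. Under the assumptions of Section 2.1, which include a regular level and negligible bias, our contributions are to

1. show that for $d\ge2$ any uniformly consistent calibration can be changed, on an event of vanishing probability, so that its coverage error is at most $\exp\{-(c_*-o(1))\log^2n\}$;
2. prove a matching lower bound, with the same constant, for all regions meeting the above requirement;
3. prove for arbitrary regions that very accurate coverage forces instability, and deduce a polynomial lower bound when $d=1$.

The procedure in 1 is randomized and uses a pilot estimator that is more accurate than $\widehat f$. It is a theoretical benchmark, not a proposal for practice.

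Several ideas come from elsewhere. The lower bounds are quantitative forms of the theorem of Basu (1955), and they use the spectral view of noise sensitivity of Benjamini, Kalai and Schramm (1999). Bias removal by polynomial approximation is familiar from Lepski, Nemirovski and Spokoiny (1999). In learning theory, Dachman-Soled et al. (2015) and Hsu et al. (2022) showed that the Tribes function and the Gaussian cube are close to bounded functions without low degree components. Lemma 6.5 is a result of this kind. For our purpose it must reach the exact critical degree, allow nuisance directions, and apply to Poisson data.

Section 2 gives the optimal rate and Section 3 treats arbitrary regions. Section 4 interprets the results and Section 5 concludes. The proofs are in Section 6, and the standard inequalities they use are stated in Section 7.

## 2. Confidence regions based on vertical and horizontal variation

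### 2.1. Assumptions

Fix $\beta>1$. Let $\|f\|_\beta$ be the usual Hölder norm. It controls the derivatives up to order $\lceil\beta\rceil-1$, and the Hölder constants of exponent $\beta-\lceil\beta\rceil+1$ of the highest ones. For a kernel $K$ and a bandwidth $h$ put
$$W(x)=\frac1{nh^d}\sum_{i=1}^n\Big\{K\Big(\frac{X_i-x}h\Big)-\mathbb EK\Big(\frac{X_i-x}h\Big)\Big\},\qquad \sigma^2=\frac{c\|K\|_2^2}{nh^d}.$$
A sequence is *negligible* if it is $O(e^{-A\log^2n})$ for every $A$. An event is negligible if its probability is, uniformly over the class $\mathcal F$ defined next.

**(F1)** The density $f$ is supported in a fixed compact cube, and $\|f\|_\beta\le C_0$.

**(F2)** $\mathcal M_f\neq\emptyset$, and $\|\nabla f\|>\delta_1$ on $f^{-1}[c-\delta_0,c+\delta_0]$. Here $0<\delta_0<c$ and $\delta_1>0$ are fixed.

Let $\mathcal F$ be the class of all such densities. A member with $\|f\|_\beta<C_0$ is called *interior*, and we assume that one exists.

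**(K)** $K\ne0$ is twice continuously differentiable and supported in $[-1,1]^d$.

**(H)** $h=n^{-\tau}$ with $1/(2\beta+d)<\tau<1/(d+2)$.

**(E)** The estimator $\widehat f$ is continuously differentiable. For some $\kappa>0$, outside a negligible event,
$$\|\widehat f-f-W\|_\infty\le\sigma n^{-\kappa},\qquad\|\nabla\widehat f-\nabla f\|_\infty\le n^{-\kappa}.$$

**Remark 2.1.** Taylor's formula and Bernstein's inequality give (E) in the following cases.

a) $\widehat f$ is the kernel density estimator, $\int K=1$, and the moments of $K$ of orders $1,\dots,\lceil\beta\rceil-1$ vanish.

b) $\widehat f$ is the de-biased estimator of Qiao and Polonik (2019), with $\beta=4$, $\tau=1/(d+4)$, and bandwidth $n^{-1/(d+8)}$ for the bias estimate. Here $K$ is a $C^4$ density that is invariant under sign changes and permutations of the coordinates.

Fix either the vertical or the horizontal $R$. Let $F_f$ be the distribution function of $T_f$ under $\mathbb P_f$, and let $t_f=\inf\{t:F_f(t)\ge1-\alpha\}$. Regions and critical values may use auxiliary randomization, and coverage events are assumed measurable. A sequence of regions $\widehat C$, of any shape, is *oracle-equivalent at $f$* if
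$$\mathbb P_f\big(\{\mathcal M_f\subset\widehat C\}\,\triangle\,\{T_f\le t_f\}\big)\to0 .$$
A critical value $\widehat a$ is *consistent* if $\sup_{f\in\mathcal F}\mathbb E_f|F_f(\widehat a)-(1-\alpha)|\to0$.

### 2.2. The optimal rate

Two quantities govern the answer:
$$N=h^{-(d-1)},\qquad \varepsilon=\sqrt{nh^{2\beta+d}}.$$
Up to constants, $N$ is the number of kernel windows needed to cover the contour. The number $\varepsilon$ is the ratio of $h^\beta$, the possible height of a bump of width $h$, to the standard deviation $\sigma$. Define $c_*$ by
$$\varepsilon^{\frac12\log N}=e^{-c_*\log^2n},\qquad\text{that is,}\qquad c_*=\tfrac14(d-1)\,\tau\,\{(2\beta+d)\tau-1\}.$$

**Theorem 2.1.** *Let $d\ge2$ and assume (F1), (F2), (K), (H) and (E). Consistent critical values exist, and their regions are oracle-equivalent at every $f\in\mathcal F$. For every consistent $\widehat a_0$ there is a randomized critical value $\widehat a$ such that*
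$$\sup_{f\in\mathcal F}\mathbb P_f(\widehat a\ne\widehat a_0)\to0\qquad\text{and}\qquad e_n\big(\widehat C(\widehat a)\big)\le\exp\{-(c_*-o(1))\log^2n\}.$$

In particular, $\widehat a$ is again consistent. The next result shows that the constant cannot be improved.

**Theorem 2.2.** *Under the same assumptions, every sequence of regions $\widehat C$ that is oracle-equivalent at some interior density satisfies*
$$e_n(\widehat C)\ge\exp\{-(c_*+o(1))\log^2n\}.$$

**Remark 2.2.** a) In the setting of Remark 2.1 b), $c_*=(d-1)/(d+4)^2$.

b) The proof of Theorem 2.2 only uses densities that share the same $\mathcal M_f$ and $\mathcal L_f$. It therefore applies equally to confidence statements about $\mathcal L_f$. The same is true of Theorem 3.1.

## 3. Arbitrary confidence regions

The next theorem does not refer to any estimator. We apply a region to two strongly dependent samples. Each is put in an independent random order, and the auxiliary randomizations are independent. Let $I$ and $I'$ be the two indicators of coverage.

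**Theorem 3.1.** *Let $d\ge1$, let $f_0\in\mathcal F$ be interior, and let $A>0$. There is a constant $C$, and for large $n$ a law $Q_n$ of a pair $(X,X')$ with both marginal densities equal to $f_0$ and with*
$$Q_n(\|X-X'\|>n^{-A})\le Cn^{-A},$$
*for which the following holds. Let $0\le\rho\le1$, and let $(X_i,X_i')$, $i\le n$, be iid with law $(1-\rho)Q_n+\rho\,f_0\otimes f_0$. Then for every region $\widehat C$ and every integer $k\ge1$,*
$$0\le\operatorname{Cov}(I,I')\le(1-\rho)^k+n^{Ck}e_n(\widehat C)^2 .$$

Suppose that $e_n(\widehat C)\le e^{-\omega_n\log^2n}$ with $\omega_n\to\infty$. Taking $k=\lfloor\omega_n\log n/C\rfloor$ and $\rho=1/(\sqrt{\omega_n}\log n)$ gives $\operatorname{Cov}(I,I')\to0$. So if a fraction $o(1/\log n)$ of the data is redrawn and the rest is moved by at most $n^{-A}$, the new coverage indicator is asymptotically independent of the old one.

**Corollary 3.1.** *Let $d=1$ and assume (F1), (F2), (K), (H) and (E). For each interior $f_0$ there is $C$ such that every sequence of regions that is oracle-equivalent at $f_0$ has $e_n(\widehat C)\ge n^{-C}$ for large $n$.*

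## 4. Coverage error and geometry

This section is interpretation only, and the proofs do not rely on it.

1. *Why the coverage cannot be exact.* The density can be changed close to the contour without moving the contour. The coverage event is then one fixed event, whose probability must stay nearly constant along these changes. Its low order Hermite coefficients must therefore nearly vanish. A coefficient of order $k$ affects the probability at order $\varepsilon^k$.

2. *Why the exponent is $\frac12\log N$.* The oracle fails when one of about $N$ nearly Gaussian variables exceeds $q\approx\sqrt{2\log N}$. The Hermite spectrum of such an exceedance essentially begins at order $q^2/4$. Lower orders can be removed by changing the event slightly, and higher orders cannot. For $d=1$ the contour is finite, $q$ stays bounded, and no such gap opens.

3. *Vertical versus horizontal.* Both types have the same constant $c_*$. The area of the contour and the variation of $\|\nabla f\|$ along it do not enter. Only its dimension does.

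4. *What the optimal procedure does.* The bias is negligible only if the smoothness of $f$ is not fully used. A better estimator then exists, and it predicts $T_f$ almost exactly. The procedure keeps its critical value away from this prediction, so that small displacements of the contour do not affect coverage. With vanishing probability it gives up coverage on purpose. Coverage error alone is therefore a weak criterion for ranking regions, even among oracle-equivalent ones.

## 5. Conclusion

For oracle-equivalent kernel regions at a regular level, with negligible bias, there is no optimal polynomial rate of coverage when $d\ge2$. The optimal error is $\varepsilon^{(1/2+o(1))\log N}$. We have not determined the best rate within narrower families, such as iterated bootstrap calibrations. Our lower bound also does not apply to the smoothed contour $\{\mathbb E\widehat f=c\}$, because the perturbations used in its proof move that set.

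## 6. Proofs

Throughout, $n$ is large and all bounds are uniform over $\mathcal F$. The positive constants $C$ and $\kappa$ may change from line to line. A power of $\log n$ raised to an exponent $O(\log n)$ is $e^{o(\log^2n)}$, and we use this without comment. We write $\mathcal M_0=\mathcal M_{f_0}$.

### 6.1. Linearization

By (F1) and (F2), $\mathcal M_f$ is a graph of bounded slope in balls of a fixed radius around its points. Following the gradient gives
$$\operatorname{dist}(x,\mathcal M_f)\le|f(x)-c|/\delta_1\qquad\text{if }|f(x)-c|\le\delta_0. \tag{6.1}$$
Bernstein's inequality on a polynomially fine grid shows that, outside a negligible event,
$$\|W\|_\infty+h\|\nabla W\|_\infty\le\sigma\log^2n. \tag{6.2}$$
By (H), $\sigma/h\le n^{-\kappa}$. Put $w_f=1$ in the vertical case and $w_f=1/\|\nabla f\|$ in the horizontal case.

**Lemma 6.1.** *Let $d\ge1$. For each $\kappa>0$ there is $\kappa'>0$ such that, outside a negligible event, for all $f_0\in\mathcal F$ with $\|f-f_0\|_\infty\le\sigma n^{-\kappa}$,*
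$$|T_f-T_{f_0}|+\Big|T_f-\sup_{\mathcal M_0}w_{f_0}|W|\Big|\le\sigma n^{-\kappa'}.$$

*Proof.* Work on the event where (E) and (6.2) hold. By (6.1), the Hausdorff distance between $\mathcal M_f$ and $\mathcal M_0$ is $O(\sigma n^{-\kappa})$. Since $R$ is Lipschitz, the first term is bounded as claimed.

Let $x\in\mathcal M_f$. On the ball of radius $C\sigma\log^2n$ around $x$ we have $\nabla\widehat f=\nabla f(x)+O(n^{-\kappa})$. The mean value theorem, and the intermediate value theorem in the direction $\nabla f(x)$, give
$$\operatorname{dist}(x,\widehat{\mathcal M})=(1+O(n^{-\kappa}))\,|\widehat f(x)-c|/\|\nabla f(x)\|.$$
So in both cases $T_f=\sup_{\mathcal M_f}w_f|W|+O(\sigma n^{-\kappa})$. Finally, $\|\nabla W\|_\infty\le1$, and $\|\nabla f-\nabla f_0\|_\infty\le n^{-\kappa}$ by interpolation between the supremum and Hölder norms. This allows us to replace $f$ by $f_0$ in the last supremum. $\square$

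### 6.2. Perturbations that do not move the contour

Fix a $C^\infty$ function $\chi\ge0$, supported in $[-1,1]^d$, with $\sum_{b\in\mathbb Z^d}\chi(\cdot-b)=1$. For a small $s>0$, *bin* $b$ has centre $x_b=sb$ and weight $\chi_b(x)=\chi(x/s-b)$. Given $f_0\in\mathcal F$, call a bin *usable* if $\int\chi_bf_0>0$ and the support of $\chi_b$ is at distance at least $s$ from $\mathcal M_0$. For a nonempty set $\mathcal B$ of usable bins put
$$\chi_\emptyset=1-\sum_{b\in\mathcal B}\chi_b,\qquad p_\emptyset=\int\chi_\emptyset f_0,\qquad p_b=\frac{\int\chi_bf_0}{1-p_\emptyset},\qquad f^{(b)}=\chi_\emptyset f_0+\frac{\chi_bf_0}{p_b}.$$
Each $f^{(b)}$ is a density, $p=(p_b)_{b\in\mathcal B}$ is a probability vector, and $\sum_bp_bf^{(b)}=f_0$.

**Lemma 6.2.** *Let $f_0$ be interior. There is $c_1>0$ such that the following holds for all small $s$. If a probability vector $p'$ satisfies $\max_b|p_b'/p_b-1|\le c_1s^\beta$, then $\sum_bp_b'f^{(b)}$ belongs to $\mathcal F$ and has the same contour and superlevel set as $f_0$.*

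*Proof.* The difference from $f_0$ is $f_0\sum_b(p_b'/p_b-1)\chi_b$. The bins have bounded overlap, so its Hölder norm is at most $Cc_1$. For small $c_1$ this preserves (F1). It also preserves (F2), which is a strict inequality on a compact set. The difference vanishes within distance $s$ of $\mathcal M_0$. Elsewhere it is at most $Cc_1s^\beta$, while $|f_0-c|\ge\min(\delta_0,\delta_1s)$ by (6.1). $\square$

### 6.3. Reduction to independent blocks

Let $d\ge2$ and put
$$\ell=\lceil\log^3n\rceil,\qquad s=h/\ell,\qquad H=\ell h,\qquad n_0=\lceil n/\ell\rceil .$$
Let $\mathcal B$ consist of all usable bins, so that $p_\emptyset=O(s)$. We attach labels $\Lambda_i$ to the observations in one of two ways.

*Scheme U (for the upper bound).* From the last $n_0$ observations compute a kernel estimator of order $\beta$ with bandwidth $n^{-1/(2\beta+d)}$. Outside a negligible event its supremum error is at most $n^{-\beta/(2\beta+d)+o(1)}$. Choose $f_0$ from a countable sup-norm dense subset of $\mathcal F$ so that it minimizes the distance to this estimator up to $1/n$. By (H), outside a negligible event,
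$$\|f-f_0\|_\infty\le\sigma n^{-\kappa}. \tag{6.3}$$
We argue conditionally on an $f_0$ satisfying (6.3). Each $X_i$ with $i\le n-n_0$ receives label $b\in\mathcal B$ with probability $\chi_b(X_i)$, and no label otherwise. For the analysis, continue this labelled sequence by independent copies. Put $m=n-2n_0$ and $\lambda_b^0=m\int\chi_bf_0$.

*Scheme L (for the lower bound).* Here $f=f_0$ is a fixed interior density. Draw iid labels $\Lambda_1,\Lambda_2,\dots$ from $p$, and draw $X_i$ from $f^{(\Lambda_i)}$. The first $n$ points form the sample. Put $m=n+n_0$ and $\lambda_b^0=mp_b$.

In both schemes let $\nu$ be an independent Poisson variable with mean $m$. Then $|\nu-m|\le n_0$ outside a negligible event. The counts $Y_b=\#\{i\le\nu:\Lambda_i=b\}$ are independent Poisson variables. Their means are $\lambda_b=m\int\chi_bf$ in Scheme U and $\lambda_b=\lambda_b^0$ in Scheme L.

**Blocks.** Let $\mathcal X$ be a maximal $s$-separated subset of $\mathcal M_0$. It has $N^{1+o(1)}$ points. Within distance $1/\ell$ of a maximizer of $w_{f_0}$ on $\mathcal M_0$, choose a subset $\mathcal X^*\subset\mathcal X$ of $N^{1-o(1)}$ points with mutual distances larger than $\sqrt dH$.

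Partition $\mathbb R^d$ into half-open cubes of side $H$, called *blocks*, using a grid shifted by $(ih,\dots,ih)$ with $0\le i<\ell$. Call $x$ *inner* if $x+[-h,h]^d$ lies in one block. A given point fails to be inner for at most $3d$ shifts. Hence, for all but $6d$ shifts, at least half of $\mathcal X^*$ is inner. Choose one of these good shifts uniformly at random.

Number the blocks that contain inner points of $\mathcal X$ by $j=1,\dots,J$, and let $\mathcal X_j$ be the inner points in block $j$. Then $J\le N$ and $|\mathcal X_j|\le C\ell^{2d}$. Each of these blocks contains the centres of $D\le\ell^{2d}$ usable bins. These are all but a fraction $o(1)$ of its bins, and they satisfy $\lambda_b^0=(1+o(1))\,cns^d$.

**Gaussian coordinates.** For these bins put $\xi_b=(Y_b-\lambda_b^0)/\sqrt{\lambda_b^0}$. Generate $Z_b$ from $Y_b$ by the randomized quantile transform that makes $Z_b$ standard normal when $\lambda_b=\lambda^0_b$. Then $\xi_b$ is a function of $Z_b$.

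The block vectors $Z^{(j)}$ are independent. When considering a single block we write $Z,\xi\in\mathbb R^D$, and $\mathbb P_0,\mathbb E_0$ refer to the standard Gaussian law of $Z$. By (A3) in Section 7,
$$\max_b|\xi_b-Z_b|\le n^{-\kappa}\quad\text{on }\Omega=\{\max_b|Z_b|\le\log^2n\}. \tag{6.4}$$
For general means $\lambda_b$, the density of $Z$ with respect to $\mathbb P_0$ is
$$e^{\langle\theta,\xi\rangle}/\mathbb E_0e^{\langle\theta,\xi\rangle},\qquad\theta_b=\sqrt{\lambda_b^0}\,\log(\lambda_b/\lambda_b^0). \tag{6.5}$$
We shall always have $\|\theta\|\le n^{-\kappa}$. In Scheme U this follows from (6.3). The normalizing constant then lies between $1$ and $e^{\|\theta\|^2}$. Thus (6.5) equals $1+O(n^{-\kappa})$ on $\Omega$. By the Cauchy–Schwarz inequality, $\Omega^c$ is negligible under (6.5).

Let $\mathcal V\subset\mathbb R^D$ be the space of vectors $(\sqrt{\lambda_b^0}\,u(x_b))_b$, where $u$ is a polynomial of degree less than $\beta$. Write $z=z_{\mathcal V}+z_\perp$ for the orthogonal decomposition.

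In Scheme U, $\log(\lambda_b/\lambda^0_b)$ is the value at $x_b$ of the logarithm of a ratio of moving averages of $f$ and $f_0$. This function has bounded Hölder norm on the block. Taylor's formula therefore gives
$$\|\theta_\perp\|\le C(nH^d)^{1/2}H^\beta=C\ell^{\beta+d/2}\varepsilon. \tag{6.6}$$

**The block statistics.** Put $\sigma_0=\sigma\max_{\mathcal M_0}w_{f_0}$. For $x\in\mathcal X_j$ let
$$K_x(y)=\frac{w_{f_0}(x)}{nh^d\sigma_0}K\Big(\frac{y-x}h\Big),\qquad \bar a_x=\big(\sqrt{\lambda_b^0}\,K_x(x_b)\big)_b,\qquad a_x=(\bar a_x)_\perp .$$
Norms on polynomials of fixed degree are equivalent. So the polynomial representing a unit vector of $\mathcal V$ is bounded on the block by $C(nH^d)^{-1/2}$. Together with a Riemann sum approximation, this gives
$$\|\bar a_x-a_x\|\le C\ell^{-d/2},\qquad\|a_x\|=\frac{w_{f_0}(x)}{\max_{\mathcal M_0}w_{f_0}}+o(1). \tag{6.7}$$
Define
$$S_j=\max_{x\in\mathcal X_j}|\langle a_x,Z^{(j)}\rangle|,\quad S=\max_jS_j,\quad\pi_j(t)=\mathbb P_0(S_j>t),\quad\Gamma(t)=\prod_j(1-\pi_j(t)).$$

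**Lemma 6.3.** *In both schemes the following hold.*

*(a) With probability tending to one, $|T_f/\sigma_0-S|\le C/\log n$.*

*(b) $\sup_t|F_f(\sigma_0t)-\Gamma(t)|\to0$ in probability, and $\sup_t\{F_f(t+A\sigma/\log n)-F_f(t)\}\to0$ for each $A$.*

*(c) If $\sum_j\pi_j(q)=O(1)$, then $\max_j\pi_j(q)\le N^{-1+o(1)}$.*

*(d) If $\widehat a$ is consistent, then $\widehat C(\widehat a)$ is oracle-equivalent, and $\mathbb P_f(|T_f-\widehat a|\le A\sigma/\log n)\to0$ for each $A$.*

*Proof.* (a) By Lemma 6.1 and (6.2), up to an error $O(1/\log n)$,
$$T_f/\sigma_0=\max_{x\in\mathcal X}\Big|\sum_{i\le n}\{K_x(X_i)-\mathbb EK_x(X)\}\Big| .$$
The maximizer does not depend on the shift, so it is inner with probability $1-O(1/\ell)$.

We now make several replacements. Each changes the sums by centred sums with variance $O(1/\ell)$ and terms of size $O(n^{-\kappa})$. By Bernstein's inequality, such a change is $O(\sqrt{\log n/\ell})=O(1/\log n)$, uniformly in $x$, with probability tending to one.

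First, drop the last $n_0$ observations. We bound their contribution to $W$ uniformly on $\mathbb R^d$, so the dependence of $f_0$ on them is harmless.

Second, replace $K_x(X_i)$ by $K_x(x_{\Lambda_i})$, read as $0$ if there is no label. The mean square of the difference is $O(1/(n\ell))$, for it has three sources:

- displacements of size $O(s)$ contribute $O(1/(n\ell^2))$;
- the strip of width $O(s)$ around $\mathcal M_0$ contributes $O(1/(n\ell))$;
- in Scheme L, labels of points drawn from the component $\chi_\emptyset f_0$ contribute $O(p_\emptyset/n)$.

Third, change the number of terms to $\nu$.

The resulting sum differs from $\sum_bK_x(x_b)(Y_b-\lambda_b)$ by $(\nu-m)\mathbb EK_x(x_\Lambda)=O_P(h^{d/2})$, uniformly in $x$. By (6.3), replacing $\lambda_b$ by $\lambda_b^0$ costs $O(n^{-\kappa})$, and gives $\langle\bar a_x,\xi\rangle$. Finally, (6.4), (6.5), (6.7) and a union bound allow us to pass to $\langle a_x,Z\rangle$.

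(b) Condition on $f_0$ and the shift. By (6.5), $\mathbb P_f(S_j>t)=(1+O(n^{-\kappa}))\pi_j(t)$, up to a negligible term. Put $\Sigma=\sum_j\pi_j(t)$. Telescoping the product shows that $\mathbb P_f(S\le t)$ differs from $\Gamma(t)$ by at most $Cn^{-\kappa}\Sigma e^{-\Sigma/2}+o(1)=o(1)$. By (A2) and (6.7), $\Gamma$ has increments $o(1)$ over intervals of length $O(1/\log n)$.

Let $T'$ be $\sup_{\mathcal M_f}w_f|W|$ with the last $n_0$ terms of $W$ removed. It is independent of $f_0$ and of the shift. With probability tending to one it is within $C\sigma/\log n$ of both $T_f$ and $\sigma_0S$. Hence $\sup_t|\mathbb P_f(T'\le u)|_{u=\sigma_0t}-\Gamma(t)|\to0$ in probability. The nonrandom distribution function of $T'$ therefore has increments $o(1)$ over intervals of length $O(\sigma/\log n)$. So it is uniformly close to $F_f$, and (b) follows.

(c) The inner points of $\mathcal X^*$ lie in $N^{1-o(1)}$ different blocks and have $\|a_x\|=1+o(1)$. The hypothesis thus forces $q\ge(1-o(1))\sqrt{2\log N}$. Apply a union bound over $\mathcal X_j$.

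(d) By (b), $F_f(T_f)$ is asymptotically uniform and $F_f(t_f)\to1-\alpha$. Each of the two events in question forces $|F_f(T_f)-(1-\alpha)|\le|F_f(\widehat a)-(1-\alpha)|+o(1)$. $\square$

### 6.4. Two lemmas on polynomials

We work in one block, under $\mathbb P_0$. For a polynomial $P$ on $\mathbb R^D$, write $P$ also for $P(Z)$, and put $\widetilde P=P(\xi)1_\Omega$. Define the norm
$$\|U\|_*=\mathbb E_0\big[(\mathbb E_0[U^2\mid Z_{\mathcal V}])^{1/2}\big],$$
so that $\|U\|_1\le\|U\|_*\le\|U\|_2$.

**Lemma 6.4.** *Fix $A>0$. There is $\kappa>0$ such that $\|\widetilde P-P\|_*\le n^{-\kappa}\|P\|_*$ whenever $\deg P\le A\log n$. The same holds for $\|\cdot\|_2$.*

*Proof.* The argument works for every subspace $\mathcal V$, and $\mathcal V=\{0\}$ gives the second claim. Put $r=\lceil A\log n\rceil$. By (A1) and Hölder's inequality,
$$\|P\|_4\le3^{r/2}\|P\|_2,\qquad\|P\|_2\le3^r\|P\|_1\le3^r\|P\|_* .$$
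Hence $\|P1_{\Omega^c}\|_*\le\|P\|_4\,\mathbb P_0(\Omega^c)^{1/4}$ is a negligible multiple of $\|P\|_*$.

Next we bound derivatives. For a unit vector $v\perp\mathcal V$, the Hermite expansion in $Z_\perp$ gives $\|\partial_vP\|_*\le\sqrt r\|P\|_*$.

Let $v\in\mathcal V$ be a unit vector and $|t|\le1/r$. The shift by $tv$ has likelihood ratio $e^{t\langle v,Z\rangle-t^2/2}$, which is a function of $Z_{\mathcal V}$. Splitting according to whether $|\langle v,Z\rangle|\le r$, we get
$$\|P(Z+tv)\|_*\le e\|P\|_*+Ce^{-r^2/8}\|P\|_2\le C\|P\|_* .$$
By (A4), applied to the polynomial $t\mapsto P(Z+tv)$, it follows that $\|\partial_vP\|_*\le Cr^3\|P\|_*$.

Thus $\|\partial^\mu P\|_*\le(Cr^3)^{|\mu|}\|P\|_*$ for every multi-index $\mu$. Taylor's formula and (6.4) give
$$\|(P(\xi)-P(Z))1_\Omega\|_*\le\{\exp(CDr^3n^{-\kappa})-1\}\|P\|_* .$$
Since $Dr^3=n^{o(1)}$, the lemma follows. $\square$

The next lemma moves the mass of a rare event onto its complement without changing moments of low order.

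**Lemma 6.5.** *Fix $0<\eta<1/2$ and $A>0$, and put $k=\lfloor(\frac12-\eta)\log N\rfloor$. Let $\mathcal P$ be the space of polynomials with total degree at most $A\log n$ and degree at most $k$ in $z_\perp$. Let $B$ be an event determined by $Z_\perp$, with $\mathbb P_0(B)\le N^{-1+o(1)}$. Then, for a constant $\gamma>0$, there is a function $g$ of $Z$ that vanishes outside $\Omega\setminus B$ and satisfies*
$$|g|\le n^{-\gamma},\qquad\mathbb E_0g^2\le n^{-2\gamma}/N,\qquad\mathbb E_0[(g-1_B)\widetilde P]=0\quad\text{for all }P\in\mathcal P .$$

*Proof.* The functions satisfying the support condition and the two bounds form a convex, weakly compact subset $\mathcal G$ of $L^2$. The functionals $P\mapsto\mathbb E_0[g\widetilde P]$, $g\in\mathcal G$, thus form a compact convex subset of the finite dimensional dual of $\mathcal P$. By the separation theorem, it suffices to find for each $P\in\mathcal P$ some $g\in\mathcal G$ with
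$$\mathbb E_0[g\widetilde P]\ge\mathbb E_0[1_B\widetilde P]. \tag{6.8}$$

Put $V^2=\mathbb E_0[P^2\mid Z_{\mathcal V}]$ and $E=B\cup\{|P|>\sqrt NV\}$. Then $\mathbb P_0(E\mid Z_{\mathcal V})\le N^{-1+o(1)}$. Apply Hölder's inequality and (A1) with exponent $2+\eta$, conditionally on $Z_{\mathcal V}$:
$$\mathbb E_0[P^21_E\mid Z_{\mathcal V}]\le(1+\eta)^kN^{-\eta/(2+\eta)+o(1)}V^2\le N^{-3\eta^2/4+o(1)}V^2 .$$
Choose $\gamma$ so small that this is at most $n^{-4\gamma}V^2$, and that Lemma 6.4 gives $\|\widetilde P-P\|_*\le n^{-2\gamma}\|P\|_*$.

Let $g'=n^{-\gamma}N^{-1/2}(P/V)1_{E^c}$, with $0/0=0$, and let $g=g'1_\Omega$. Then $g\in\mathcal G$ and $g\widetilde P=g'\widetilde P$. The conditional Cauchy–Schwarz inequality gives
$$\mathbb E_0[g\widetilde P]\ge n^{-\gamma}N^{-1/2}(1-n^{-4\gamma}-n^{-2\gamma})\|P\|_*$$
and
$$\mathbb E_0[1_B|\widetilde P|]\le\mathbb P_0(B)^{1/2}\big(\|P1_B\|_*+\|\widetilde P-P\|_*\big)\le2n^{-2\gamma}N^{-1/2+o(1)}\|P\|_* .$$
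This proves (6.8) for large $n$. $\square$

### 6.5. Proof of Theorem 2.1

Use Scheme U. Fix $0<\eta<1/2$ and let $k$ be as in Lemma 6.5. Given $f_0$ and the shift, choose $q$ by continuity so that, with $\pi_j=\pi_j(q)$,
$$\sum_j\pi_j=-\log(1-\alpha)-1/\log n. \tag{6.9}$$
By Lemma 6.3(c), $\max_j\pi_j\le N^{-1+o(1)}$, and so $\Gamma(q)\to1-\alpha$. By part (b), $\sigma_0q$ is a consistent critical value. With part (d), this proves the first assertion.

**Step 1: one block.** Apply Lemma 6.5 to $B_j=\{S_j>q\}$ to obtain $g_j$. Only countably many choices of $g_j$ are involved, so no question of measurability arises. Put
$$G_j=1-1_{B_j}+g_j .$$
Then $G_j\ge0$, and $G_j=0$ on $B_j$.

In (6.5) write $e^{\langle\theta,\xi\rangle}=e^{\langle\theta_{\mathcal V},\xi\rangle}e^{\langle\theta_\perp,\xi\rangle}$. On $\Omega$ the first exponent is $O(n^{-\kappa})$. By (6.6), the second is at most $\varepsilon$ times a power of $\log n$.

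Replace the second factor by its Taylor polynomial of degree $k$. Replace the first by its Taylor polynomial of degree $\lceil A'\log n\rceil$, where the constant $A'$ is so large that the remainder is at most $\varepsilon^k$. The product belongs to $\mathcal P$ for a suitable fixed $A$. On $\Omega$ it differs from $e^{\langle\theta,\xi\rangle}$ by at most $\varepsilon^ke^{o(\log^2n)}$. Since $\Omega^c$ is negligible, the orthogonality in Lemma 6.5 yields
$$|\mathbb E_fG_j-1|\le\varepsilon^ke^{o(\log^2n)}. \tag{6.10}$$

**Step 2: a coin with almost known probability.** Put $G=(1-\alpha)\prod_jG_j$. By independence and (6.10),
$$|\mathbb E_fG-(1-\alpha)|\le\varepsilon^ke^{o(\log^2n)} .$$
We claim that truncating $G$ at $1$ has a negligible effect. By (6.5) and (6.10),
$$\sum_j\mathbb E_fg_j=\sum_j\pi_j+O(n^{-\kappa}),\qquad\sum_j\mathbb E_fg_j^2\le2n^{-2\gamma}.$$
Also $G\le(1-\alpha)\exp(\sum_jg_j)$. By (6.9), the event $G>1$ therefore forces $\sum_jg_j$ to exceed its mean by $1/(2\log n)$. Since $|g_j|\le n^{-\gamma}$, Bernstein's inequality shows that this event is negligible. Moreover,
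$$\mathbb E_fG_j^2=1+2(\mathbb E_fG_j-1)+\mathbb P_f(B_j)+\mathbb E_fg_j^2,$$
so $\mathbb E_fG^2=O(1)$. The Cauchy–Schwarz inequality proves the claim.

Given everything so far, draw $\zeta\in\{0,1\}$ with success probability $\min(1,G)$. On the negligible event $\nu>n-n_0$ the counts cannot be computed from the data, and there we put $\zeta=1$. Averaging over $f_0$ and the shift gives
$$|\mathbb P_f(\zeta=1)-(1-\alpha)|\le\varepsilon^ke^{o(\log^2n)}. \tag{6.11}$$

**Step 3: the critical value.** The statistic $T_{f_0}=\sup_{\mathcal M_0}R$ is observable. Define
$$\widehat a=\begin{cases}\max(\widehat a_0,\;T_{f_0}+\sigma/\ell)&\text{if }\zeta=1,\\[2pt] \min(\widehat a_0,\;T_{f_0}-\sigma/\ell)&\text{if }\zeta=0.\end{cases}$$
By Lemma 6.1, $|T_f-T_{f_0}|<\sigma/\ell$ outside a negligible event. In that case $\widehat C(\widehat a)$ covers $\mathcal M_f$ if and only if $\zeta=1$. So (6.11) gives
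$$e_n(\widehat C(\widehat a))\le\exp\{-((1-2\eta)c_*-o(1))\log^2n\}.$$

It remains to compare $\widehat a$ with $\widehat a_0$. By Lemma 6.3(a) and (d), the events
$$\{S\le q\},\qquad\{T_f\le\sigma_0q\},\qquad\{T_f\le t_f\},\qquad\{T_f\le\widehat a_0\}$$
agree up to probability $o(1)$. Outside a negligible event, $\{\zeta=1\}\subset\{S\le q\}$. Both of these events have probability $1-\alpha+o(1)$, so they also agree up to $o(1)$. By part (d), $|T_f-\widehat a_0|>2\sigma/\ell$ with probability tending to one. Hence $\sup_f\mathbb P_f(\widehat a\ne\widehat a_0)\to0$.

Letting $\eta=\eta_n\to0$ sufficiently slowly completes the proof. $\square$

### 6.6. Proof of Theorem 2.2

Use Scheme L at the given interior density $f_0$. By averaging, fix a shift for which Lemma 6.3(a) holds. Let $I$ be the indicator that $\nu\ge n$ and $\mathcal M_0\subset\widehat C$. Put $q=t_{f_0}/\sigma_0$. Oracle-equivalence and Lemma 6.3(a), (b) give
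$$\mathbb E(I-1\{S\le q\})^2\to0,\qquad\Gamma(q)\to1-\alpha .$$
By Lemma 6.3(c), $\max_j\pi_j(q)\to0$. Hence $\sum_j\pi_j(q)\to-\log(1-\alpha)$.

Fix $\eta>0$ and put $\bar q^2=2(1+\eta)\log N$. The event $\{S_j>q\}$ is a finite union of half-spaces $\{\langle v,z\rangle>r\}$ with $\|v\|=1$ and $r>0$. Let $B_j$ be the union of those with $r\le\bar q$. Over all blocks, the discarded half-spaces have total probability at most $N^{-\eta+o(1)}$. Writing now $\pi_j=\mathbb P_0(B_j)$, we still have $\max_j\pi_j\to0$, $\sum_j\pi_j\to-\log(1-\alpha)$, and
$$\mathbb E\Big(I-\prod_j1_{B_j^c}\Big)^2\to0. \tag{6.12}$$

**Step 1: selecting a block.** Put $\varphi_j=\mathbb E[I\mid Z^{(j)}]-\mathbb EI$ and $u_j=\prod_{i\ne j}(1-\pi_i)=1-\alpha+o(1)$. Centred functions of different blocks are orthogonal. So Bessel's inequality and (6.12) give
$$\sum_j\|\varphi_j+u_j(1_{B_j}-\pi_j)\|_2^2\to0 .$$
Blocks with $\pi_j<n^{-2}$ contribute $o(1)$ to $\sum_j\pi_j$. There is therefore a block, whose index we drop, with
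$$\pi\ge n^{-2},\qquad\|\varphi+u(1_B-\pi)\|_2=o(\sqrt\pi). \tag{6.13}$$

**Step 2: the spectrum of $B$.** Let $\mathsf w_i$ be the squared norm of the component of $1_B$ of Hermite degree $i$. Then $\sum_i\mathsf w_i=\pi$ and $\mathsf w_0=\pi^2$. Let $\bar\Phi$ be the standard normal tail function. Fix $y$ so large that $\bar\Phi(y)^2\ge2c_2$, where $c_2=e^{-(1+\eta)y^2}$. Put
$$t=\frac{1-y^2/\bar q^2}{1+y^2/\bar q^2}\le e^{-2y^2/\bar q^2},\qquad k=\lceil(1+\eta)\bar q^2/4\rceil,$$
so that $t^{2k}\le c_2$.

A point $z\in B$ lies in a half-space contained in $B$ with $r\le\bar q$. Hence
$$\mathbb P_0\big(tz+\sqrt{1-t^2}\,Z\in B\big)\ge\bar\Phi\Big(\bar q\sqrt{\tfrac{1-t}{1+t}}\Big)=\bar\Phi(y).$$
By Mehler's formula in (A1), $\sum_it^{2i}\mathsf w_i\ge\pi\bar\Phi(y)^2\ge2c_2\pi$. Degrees above $k$ contribute at most $c_2\pi$, and $\mathsf w_0=o(\pi)$. Thus $\sum_{i=1}^k\mathsf w_i\ge c_2\pi/2$.

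Let $-P$ be the projection of $1_B$ on the degrees $1,\dots,k$, normalized so that $\|P\|_2=1$. By (6.13), $\mathbb E_0[\varphi P]\ge\sqrt\pi/C$ and $\|\varphi\|_2\le2\sqrt\pi$. Lemma 6.4 now gives
$$\mathbb E_0[\varphi\,1_\Omega\,P(\xi)]\ge\sqrt\pi/C\ge1/(Cn). \tag{6.14}$$

**Step 3: accurate coverage makes the moments small.** Put $\varepsilon'=\varepsilon\ell^{-\beta-d}$. For $\theta\in[-\varepsilon',\varepsilon']^D$, change the Poisson means in the selected block to $\lambda_b=\lambda_b^0\exp(\theta_b/\sqrt{\lambda_b^0})$. Keep all other means. Then $\max_b|\lambda_b/\lambda_b^0-1|=o(s^\beta)$.

Given the counts, we generate the data as before: the labels are put in random order, and $X_i$ is drawn from $f^{(\Lambda_i)}$. The conditional law of $I$ given the counts is therefore unchanged.

Given $\nu$, the labels are iid with law proportional to $\lambda$. By Lemma 6.2, the observations are iid from a density in $\mathcal F$ whose contour is still $\mathcal M_0$. The event $\nu<n$ remains negligible. So the mean of $I$ changes by at most $2e_n(\widehat C)$ plus a negligible term. This change is the mean of $\varphi$ under (6.5). Hence, for all such $\theta$,
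$$\big|\mathbb E_0[\varphi\,1_\Omega\,e^{\langle\theta,\xi\rangle}]\big|\le4e_n(\widehat C)+\text{negligible}.$$

Truncate the exponential series at degree $2k$. We obtain a polynomial in $\theta$ that is bounded on $[-\varepsilon',\varepsilon']^D$ by
$$\Delta=4e_n(\widehat C)+\varepsilon^{2k}e^{o(\log^2n)} .$$
Its partial derivatives at $0$ are the moments $\mathbb E_0[\varphi1_\Omega\xi^\mu]$. Repeated use of (A4) gives, for $|\mu|\le k$,
$$|\mathbb E_0[\varphi1_\Omega\xi^\mu]|\le\Delta\,(4k^2/\varepsilon')^{|\mu|}\le\Delta\,\varepsilon^{-k}e^{o(\log^2n)} .$$

The polynomial $P$ is a combination of at most $(D+1)^k$ normalized Hermite polynomials, with coefficients bounded by $1$. In each of these, the absolute values of the monomial coefficients sum to at most $k^k$. The corresponding sum for $P$ is thus $e^{o(\log^2n)}$. Comparison with (6.14) yields
$$\Delta\ge\varepsilon^ke^{-o(\log^2n)} .$$
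Since $\log(1/\varepsilon^k)$ is of order $\log^2n$, the second term of $\Delta$ is of smaller order than this bound. Therefore
$$e_n(\widehat C)\ge\varepsilon^ke^{-o(\log^2n)}=\exp\{-((1+\eta)^2c_*+o(1))\log^2n\}.$$
As $\eta>0$ is arbitrary, the theorem follows. $\square$

### 6.7. Proofs for Section 3

**Proof of Theorem 3.1.** In Section 6.2 take $s=n^{-A}/(2\sqrt d)$, and let $\mathcal B$ consist of the usable bins with $\int\chi_bf_0\ge s^{d+1}$. Only $O(s^{-d})$ bins meet the support of $f_0$, so $p_\emptyset=O(s)$. Let $Q_n$ be the law of two independent draws from $f^{(\Lambda)}$, where $\Lambda$ has law $p$. It has the stated properties.

Realize the two samples as follows. Draw iid labels $\Lambda_i$ from $p$. Independently for each $i$, let $\Lambda_i'=\Lambda_i$ with probability $1-\rho$, and let $\Lambda_i'$ be a fresh label otherwise. Then draw the observations independently given their labels.

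Because of the random ordering, $\varphi=\mathbb E[I\mid\Lambda_1,\dots,\Lambda_n]$ is symmetric. Let $\varphi_r$ be its Hoeffding component of order $r$. Then
$$\operatorname{Cov}(I,I')=\sum_{r\ge1}(1-\rho)^r\|\varphi_r\|_2^2. \tag{6.15}$$

Let $(v_j)$ be an orthonormal basis of the centred functions in $L^2(p)$. Both the number of these functions and their supremum norms are at most $n^C$. For a large constant $C_1$ and $\max_j|\theta_j|\le n^{-C_1}$, Lemma 6.2 applies to the label law $p\,(1+\sum_j\theta_jv_j)$. On this cube, the polynomial
$$\Psi(\theta)=\mathbb E\Big[\varphi\prod_{i\le n}\Big(1+\sum_j\theta_jv_j(\Lambda_i)\Big)\Big]-\mathbb E\varphi$$
is therefore bounded by $2e_n(\widehat C)$. It has degree at most $n$, and by symmetry, for $1\le r\le n$,
$$\partial_{j_1}\cdots\partial_{j_r}\Psi(0)=\frac{n!}{(n-r)!}\,\mathbb E[\varphi\,v_{j_1}(\Lambda_1)\cdots v_{j_r}(\Lambda_r)] .$$
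By (A4), each expectation on the right is at most $2e_n(\widehat C)\,n^{(C_1+2)r}$ in absolute value. Now $\|\varphi_r\|_2^2$ equals $\binom nr$ times the sum of their squares, so $\|\varphi_r\|_2^2\le n^{Cr}e_n(\widehat C)^2$. Use this in (6.15) for $r<k$. The remaining terms sum to at most $(1-\rho)^k$. $\square$

**Proof of Corollary 3.1.** The set $\mathcal M_0$ is finite. By Lemma 6.1 and the central limit theorem, $T_{f_0}/\sigma$ converges in law to the maximum of finitely many independent, nondegenerate absolute normal variables. This limit law is continuous.

Apply Theorem 3.1 with $A=1$, and let $W'$ be the process $W$ computed from the second sample. Since $K$ is Lipschitz and $1/n=o(h)$,
$$\mathbb E(W(x)-W'(x))^2\le(C\rho+o(1))\sigma^2,\qquad x\in\mathcal M_0 .$$
By oracle-equivalence we can thus fix $\rho>0$, not depending on the regions, such that $\mathbb P(I\ne I')\le\alpha(1-\alpha)$ for large $n$. Then
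$$\operatorname{Cov}(I,I')=\operatorname{Var}(I)-\tfrac12\mathbb P(I\ne I')\ge\alpha(1-\alpha)/3$$
for large $n$. Choose a fixed $k$ with $(1-\rho)^k\le\alpha(1-\alpha)/6$. Theorem 3.1 gives $n^{Ck}e_n(\widehat C)^2\ge\alpha(1-\alpha)/6$, which is the claim. $\square$

## 7. Appendix

Besides Bernstein's inequality, the proofs use the following standard facts.

**(A1) Hypercontractivity and Mehler's formula** (Janson 1997). Let $Z$ be a standard Gaussian vector. A polynomial $P$ of degree at most $k$ satisfies $\|P(Z)\|_p\le(p-1)^{k/2}\|P(Z)\|_2$ for $p\ge2$. For $0\le t\le1$, the operator sending $U$ to $z\mapsto\mathbb EU(tz+\sqrt{1-t^2}Z)$ multiplies the Hermite component of degree $i$ by $t^i$.

**(A2) Nazarov's inequality** (Chernozhukov, Chetverikov and Kato 2017, Lemma A.1). Let $S$ be the maximum of $M\ge2$ centred, jointly Gaussian variables with variances at least $v>0$. Then $\mathbb P(t<S\le t+\delta)\le C_v\,\delta\sqrt{\log M}$ for all $t$ and all $\delta>0$.

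**(A3) Quantile coupling** (see Mason and Zhou 2012). Let $Y$ be Poisson with large mean $\lambda$, obtained from a standard normal $Z$ by the quantile transform. There is an absolute constant $C$ such that $|(Y-\lambda)/\sqrt\lambda-Z|\le C(1+Z^2)/\sqrt\lambda$ whenever $|Z|\le\sqrt\lambda/C$.

**(A4) Markov's inequality for polynomials** (Borwein and Erdélyi 1995). A polynomial $P$ of degree at most $r$ satisfies $\sup_{[-a,a]}|P'|\le(r^2/a)\sup_{[-a,a]}|P|$. Applying linear functionals shows that the same holds for coefficients in a normed space.
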